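\documentclass[11pt,twoside]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\newcommand{\DD}{\,{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Log}{{\rm Log}\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The cost of removing the logarithm in\\ Laplace-transform based estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Den Boer and Mandjes estimate $\PP(Y\le w)$ from $n$ observations of $X$, using a known relation between the Laplace transforms of these nonnegative variables. For smooth distribution functions they obtain the error bound $O(n^{-1/2}\log n)$. We ask whether the logarithm and the smoothness are needed. Neither is needed if, on one vertical line, the transform of $Y$ is a fixed smooth pointwise function of the transform of $X$ and of known transforms. An untruncated plug-in estimator then has error $O(n^{-1/2})$ in an exponentially weighted supremum norm, uniformly over all distributions that satisfy the relation.

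This improvement has an unavoidable cost. Let $X=Y+W$, where $W$ is independent noise whose known transform has modulus at least $1/\kappa$ on the line. For the worst such noise, the minimax risk over all laws of $Y$ lies between multiples of $\min\{1,\kappa^2n^{-1/2}\}$ and $\kappa^3\log(2\kappa)\,n^{-1/2}$. Under a fixed bound on the second derivative of the distribution function near $w$, it has exact order $\kappa\, n^{-1/2}\log n$ whenever $\log n\le\kappa\le n^{1/2-\gamma}$, with $\gamma>0$ fixed. In this range no estimator improves on the order of the original bound, logarithm included.
\end{abstract}

\section{Introduction}\label{sec:intro}

We observe $n$ independent copies of a nonnegative random variable $X$, and want the value $F^Y(w)=\PP(Y\le w)$ for a second nonnegative variable $Y$. The two are linked through their Laplace transforms: $\tilde Y=\Psi\tilde X$ for a known map $\Psi$. Den Boer and Mandjes \cite{BM} apply $\Psi$ to the empirical transform and invert the result along a finite segment of the line $\Re s=c$. They prove that the expected absolute error is $O(n^{-1/2}\log(n+1))$. Their main hypotheses are a Lipschitz condition (A3) on $\Psi$ and a smoothness condition (A2), which asks that $F^Y\in C^1[0,\infty)$ and that $(F^Y)''(w)$ exist.

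The logarithm and (A2) have the same origin. The inversion integral contains the factor $1/(c+\I y)$, which is not integrable. Smoothness allows the integral to be truncated, and the part that is kept has logarithmic size. One may suspect that both are artefacts of taking absolute values under the integral sign.

The main contribution of this paper has two parts. The first concerns maps that act pointwise, $(\Psi\tilde X)(s)=\psi(\tilde X(s),\tilde V(s))$, where $\psi$ is smooth and $\tilde V$ is a vector of further Laplace transforms. For such maps the suspicion is correct. Under (A2) the truncated estimator has error $O(n^{-1/2})$, and an untruncated version has this error without any smoothness of $F^Y$ (Theorem~\ref{thm:rate}).

The second part is a lower bound, valid for all estimators, which limits any such improvement (Theorem~\ref{thm:lower}). It concerns the simplest example in \cite{BM}: $X=Y+W$, with independent noise $W\ge0$ of known law. Condition (A3) holds here with Lipschitz constant $\kappa$ if $|\tilde W(c+\I y)|\ge1/\kappa$ for all $y$, and the bound of \cite{BM} is then of order $\kappa\,n^{-1/2}\log n$. Fix $c>0$, $w>0$ and a bound on $(F^Y)''$ near $w$, and let $R_n$ be the minimax risk for the worst such noise. Together with the upper bounds of Theorem~\ref{thm:deconv}, we obtain
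\begin{equation}\label{eq:summary}
\frac1C\,\kappa\min\{\kappa,\ \log n\}\ \le\ \sqrt n\,R_n\ \le\ C\,\kappa\min\{\kappa^2\log(2\kappa),\ \log n\}
\end{equation}
for large $n$ and $1\le\kappa\le n^{1/2-\gamma}$, where $\gamma\in(0,1/2)$ is fixed. So the logarithm disappears for each fixed $\kappa$, but it cannot be removed from a bound that is linear in $\kappa$. The two sides of \eqref{eq:summary} agree when $\kappa$ is bounded and when $\kappa\ge\log n$. In between, a gap remains.

We apply the first part to deconvolution, and also to the M/G/1 and decompounding examples of \cite{BM}. In the latter two the logarithm can be deleted under the original hypotheses.

\vspace{2mm}

{\it Literature.} Three lines of work are relevant. The first inverts a relation between transforms by a series of convolution powers. Buchmann and Gr\"ubel \cite{BG} and B{\o}gsted and Pitts \cite{BP} obtain root-$n$ limit theorems for decompounding in this way. The method needs no smoothness, but the series has to converge in a weighted total variation norm. Coca \cite{Coca} proves a root-$n$ limit theorem for Poisson decompounding by a spectral method. The estimator of \cite{BM} is used by Jacobovic and Kobzantsev \cite{JK}, whose bound for service-time estimation inherits the logarithm.

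The second line is the deconvolution of distribution functions. Hall and Lahiri \cite{HL}, Dattner {\it et al.} \cite{DGJ} and S\"ohl and Trabs \cite{ST} obtain the root-$n$ rate when the characteristic function of the noise decays slowly and the law of $Y$ has some global regularity. For general laws, Kaiser \cite{Kaiser} gives inversion formulas, and Mynbaev {\it et al.} \cite{MMB} give bias and variance bounds and prove consistency. We know of no earlier root-$n$ bound for arbitrary $Y$ that assumes only a lower bound on $|\tilde W|$.

The third line explains why such a bound does not follow from the first. A measure whose Fourier transform is bounded away from zero need not have a convolution inverse of finite variation. This is the Wiener--Pitt phenomenon; see \cite{WP} and \cite[Chapters 5 and 6]{Rudin}. When the inverse does exist, its norm cannot in general be controlled by the lower bound on the transform, as Nikolski \cite{Nik} shows. Our Lemma~\ref{lem:exp} implies that neither obstruction affects distribution functions. It is close in spirit to a result of Pisier \cite{Pisier}, who found an algebra strictly between the Wiener algebra and the continuous functions on which Lipschitz functions operate. We have not found the lemma itself in the literature. Its proof combines two known devices: the Poisson product estimator of an exponential (see \cite{BPRF}), and the bound of Muroga {\it et al.} \cite{MTT} on the integer weights of a threshold function. Our lower bound uses Le Cam's two-point method and a truncated Hilbert kernel, which plays the same role as in Fej\'er's example of a divergent Fourier series.

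\vspace{2mm}

{\it Organization.} Section~\ref{sec:method} defines the estimators. Section~\ref{sec:main} proves the convergence rate and the lower bound, and Section~\ref{sec:appl} treats the applications. The lemmas used in these proofs are collected in Section~\ref{sec:aux}. Section~\ref{sec:disc} describes what remains open.

\vspace{2mm}

{\it Notation.} Throughout, $s=c+\I y$ with $y\in\R$, and $\tilde X(s)=\E[e^{-sX}]$. For a random vector, $\tilde X$ is the vector of marginal transforms. The empirical version is $\tilde X_n$. For a finite complex measure $\alpha$ on $\R$ we write $\|\alpha\|$ for its total variation, $\exp(\alpha)$ for its convolution exponential, and
\[
\hat\alpha(y)=\int e^{-\I yx}\alpha({\rm d}x),\qquad F_\alpha(t)=\alpha((-\infty,t]),\qquad \|\alpha\|_*=\sup_t|F_\alpha(t)|.
\]
Note that $\|\alpha*\alpha'\|_*\le\|\alpha\|_*\|\alpha'\|$. We also put
\begin{equation}\label{eq:I}
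\cI\alpha(t)=\int_{(-\infty,t]}e^{-c(t-x)}\alpha({\rm d}x)=F_\alpha(t)-\int_0^\infty ce^{-cr}F_\alpha(t-r)\DD r .
\end{equation}
The measure $\nu_Y({\rm d}x)=e^{-cx}\PP(Y\in{\rm d}x)$ satisfies $\hat\nu_Y(y)=\tilde Y(s)$ and $\cI\nu_Y(w)=e^{-cw}F^Y(w)$. The unit mass at $x$ is $\delta_x$, and absolutely continuous measures are identified with their densities. The constant $C$ may change from line to line.

\section{Truncated and untruncated estimators}\label{sec:method}

Let $X$ and $V$ be random vectors with nonnegative coordinates, $d$ coordinates in total. We observe independent copies $X_1,\dots,X_n$ of $X$. The vector $V$ has a known law and may be absent. Fix $c\ge0$ and a known function $\psi:\C^d\to\C$ that is infinitely differentiable in its $2d$ real variables. All transforms take values in the closed unit polydisc, so we may and do assume that $\psi$ has compact support.

For $c>0$ and $T>0$, the truncated estimator and its population counterpart are
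\begin{equation}\label{eq:trunc}
F^Y_{n,T}(w)=\frac1{2\pi}\int_{-T}^T\frac{e^{sw}}{s}\,\psi(\tilde X_n(s),\tilde V(s))\DD y,\qquad
F^Y_{\infty,T}(w)=\frac1{2\pi}\int_{-T}^T\frac{e^{sw}}{s}\,\tilde Y(s)\DD y .
\end{equation}
The choice $T=\sqrt n$ is that of \cite{BM}.

Truncation causes a bias, which can be large when $F^Y$ is not smooth. To avoid it, we write $\psi$ as a superposition of exponentials and invert each of these exactly. By Fourier inversion there is a Schwartz function $\phi$ on $\C^d$ such that
\begin{equation}\label{eq:phi}
\psi(z)=\int_{\C^d}\phi(a)\,e^{\I\Re(a\cdot z)}\DD a,\qquad a\cdot z=\sum_{l=1}^d a_lz_l .
\end{equation}
For $a\in\C^d$, $z\in[0,\infty)^d$ and a law $P$ on $[0,\infty)^d$, define the measures
\[
\sigma_{a,z}=\frac12\sum_{l=1}^d e^{-cz_l}\big(a_l\delta_{z_l}+\bar a_l\delta_{-z_l}\big),\qquad
\cE_a(P)=\exp\Big(\I\int\sigma_{a,z}\,P({\rm d}z)\Big).
\]
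If $Z$ has law $P$, then $\cE_a(P)$ has Fourier transform $\exp(\I\Re(a\cdot\tilde Z(s)))$, which has modulus one. Hence
\begin{equation}\label{eq:superpos}
\psi(\tilde Z(s))=\int\phi(a)\,\widehat{\cE_a(P)}(y)\DD a .
\end{equation}
Let $P_n$ be the product of the empirical law of $X_1,\dots,X_n$ and the law of $V$. The untruncated estimator is
\begin{equation}\label{eq:untrunc}
F^Y_n(w)=e^{cw}\int\phi(a)\,\cI\cE_a(P_n)(w)\DD a .
\end{equation}
The integral converges absolutely, because $\|\cE_a(P_n)\|_*$ grows at most polynomially in $a$ by Lemma~\ref{lem:exp}. Either estimator may be replaced by the nearest point of $[0,1]$ without increasing its distance to $F^Y(w)$.

\section{Main results: convergence rate and lower bound}\label{sec:main}

\subsection{Convergence rate}

The upper bound rests on one assumption.
\begin{itemize}
\item[(P)] $\tilde Y(s)=\psi(\tilde X(s),\tilde V(s))$ for all $s$ on the line $\Re s=c$.
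\end{itemize}
The function $\psi$ need not be holomorphic. Often the relation is smooth only near a compact set that contains the curve $y\mapsto(\tilde X(s),\tilde V(s))$, and then $\psi$ is obtained by multiplying with a cutoff function. No moments are assumed, and the laws may have atoms and singular parts.

\begin{theorem}\label{thm:rate}
Let $c\ge0$ and assume {\rm (P)}. There is a constant $C_\psi$, depending only on $\psi$, such that for all $n\ge1$,
\begin{equation}\label{eq:rate1}
\E\Big[\sup_{w\ge0}e^{-cw}\,|F^Y_n(w)-F^Y(w)|\Big]\le C_\psi\,n^{-1/2}.
\end{equation}
If $c>0$, then also, for every $T>0$,
\begin{equation}\label{eq:rate2}
\E\Big[\sup_{w\ge0}e^{-cw}\,|F^Y_{n,T}(w)-F^Y_{\infty,T}(w)|\Big]\le C_\psi\,n^{-1/2}.
\end{equation}
If moreover {\rm (A2)} holds at $w>0$, then $\E|F^Y_{n,\sqrt n}(w)-F^Y(w)|=O(n^{-1/2})$.
\end{theorem}

\begin{proof}
Step 1 reduces the claims to a bound for a single exponential. Step 2 treats the V-statistics of which this exponential is a mixture, and Step 3 sums the bounds. The constants $C$ depend only on $d$.

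{\bf Step 1.} Let $P$ be the product of the laws of $X$ and $V$, and put
\[
U_n=\int|\phi(a)|\,\|\cE_a(P_n)-\cE_a(P)\|_*\DD a .
\]
By (P), \eqref{eq:superpos} and Lemma~\ref{lem:inv}(ii), formula \eqref{eq:untrunc} with $P$ in place of $P_n$ gives $F^Y(w)$. So the supremum in \eqref{eq:rate1} is at most $2U_n$, by Lemma~\ref{lem:inv}(i). By Lemma~\ref{lem:inv}(iii), the supremum in \eqref{eq:rate2} is at most
\[
2U_n+\frac1{2\pi T}\int_{-T}^T\big|\psi(\tilde X_n(s),\tilde V(s))-\psi(\tilde X(s),\tilde V(s))\big|\DD y .
\]
The last term has expectation at most $C_\psi n^{-1/2}$, since $\psi$ is Lipschitz and each coordinate of $\tilde X_n(s)$ has variance at most $1/n$. The final claim follows from \eqref{eq:rate2} and Lemma~\ref{lem:bias}. It remains to bound $\E[U_n]$.

{\bf Step 2.} Fix $a$, and let $A$, $\Pi_z$ and $B_N$ be as in Lemma~\ref{lem:exp}. Fix $N\ge1$ and values $v_1,\dots,v_N$ of $V$. Define
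\[
h_t(x_1,\dots,x_N)=\Pi_z((-\infty,t]),\qquad z=((x_1,v_1),\dots,(x_N,v_N)).
\]
Then $|h_t|\le B_N$. For fixed arguments, $t\mapsto h_t$ is a right-continuous step function with at most $3^{dN}$ jumps. In particular, suprema over $t$ may be restricted to rational $t$. Let $m_t$ be the expectation of $h_t$ at $N$ independent copies of $X$. We claim that
\begin{equation}\label{eq:V}
\E\Big[\sup_t\Big|n^{-N}\sum_{i_1,\dots,i_N=1}^nh_t(X_{i_1},\dots,X_{i_N})-m_t\Big|\Big]\le C\,B_N\,N\,n^{-1/2}.
\end{equation}
This is trivial for $N\ge\sqrt n$, so let $N<\sqrt n$. The fraction of index tuples with a repetition is at most $N^2/(2n)$. Averaging over tuples of distinct indices only therefore changes the average by at most $B_NN^2/n\le B_NNn^{-1/2}$.

Following Hoeffding \cite{Hoeffding}, we write the new average as the mean, over all permutations of the sample, of averages over $r=\lfloor n/N\rfloor\ge n/(2N)$ disjoint blocks of length $N$. By the triangle inequality it suffices to bound the expected supremum for one such average, whose $r$ terms are i.i.d.

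We use the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{VW}. Suppose that a countable class of real functions is bounded by $B$, and that its subgraphs shatter no set of more than $k\ge1$ points. Then the expected maximal deviation of an average of $r$ i.i.d.\ terms from its mean is at most a universal constant times $B\sqrt{k/r}$.

At any $k$ given arguments, the vector of values of $h_t$ takes at most $k3^{dN}+1$ different values as $t$ varies. So the subgraphs of the functions $\Re h_t$, or of the functions $\Im h_t$, can shatter $k$ points only if $2^k\le k3^{dN}+1$. This forces $k\le CN$. The maximal inequality now gives the bound $CB_N\sqrt{N/r}$, which proves \eqref{eq:V}.

{\bf Step 3.} Apply \eqref{eq:poisson} to $P_n$ and to $P$. The terms with $N=0$ cancel. For the others, integrate \eqref{eq:V} over $v_1,\dots,v_N$. With $N$ Poisson distributed with mean $A^2$, we obtain from \eqref{eq:moments} that
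\[
\E\|\cE_a(P_n)-\cE_a(P)\|_*\le Cn^{-1/2}\,\E[NB_N]\le Cn^{-1/2}A^4\log A .
\]
Since $\phi$ is a Schwartz function, integration over $a$ gives $\E[U_n]\le C_\psi n^{-1/2}$.
\end{proof}

\subsection{Lower bound}\label{subsec:lower}

We now take $X=Y+W$, with $Y$ and $W$ independent and nonnegative. Fix $c,w,M>0$. For $\kappa\ge1$, let $\cW_\kappa$ be the set of noise laws such that
\[
|\tilde W(c+\I y)|\ge1/\kappa\qquad\text{for all }y\in\R .
\]
For these laws the map $\Psi f=f/\tilde W$ satisfies condition (A3) of \cite{BM} with Lipschitz constant $\kappa$, for every $n$.

We consider two classes of laws for $Y$. The class $\cF$ contains all laws on $[0,\infty)$. The class $\cF_M$ is a quantitative form of (A2). It contains the laws for which $F^Y$ lies in $C^1[0,\infty)$ and has a continuous second derivative of modulus at most $M$ on $[w/2,3w/2]$. For either class $\mathcal G$, put
\[
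R_n(\kappa,\mathcal G)=\sup_{W\in\cW_\kappa}\ \inf_{\hat F}\ \sup_{Y\in\mathcal G}\ \E|\hat F(X_1,\dots,X_n)-F^Y(w)| .
\]
The infimum is over all estimators, and these may use the law of $W$.

\begin{theorem}\label{thm:lower}
Fix $c,w,M>0$ and $\gamma\in(0,1/2)$. There are constants $C$ and $n_0$, depending only on these numbers, such that
\begin{align}
R_n(\kappa,\cF)&\ge C^{-1}\min\{1,\ \kappa^2n^{-1/2}\}&&\text{for }n\ge1,\ \kappa\ge1,\label{eq:low1}\\
R_n(\kappa,\cF_M)&\ge C^{-1}\kappa\min\{\kappa,\ \log n\}\,n^{-1/2}&&\text{for }n\ge n_0,\ 1\le\kappa\le n^{1/2-\gamma}.\label{eq:low2}
\end{align}
\end{theorem}

The idea is as follows. Let $S$ be the kernel $1/x$, restricted to a range of $|x|$ of logarithmic length $J$. We build a noise that, on a periodic set of frequencies, acts like a multiple of $\kappa^{-1}(\delta_0+S)$. We then perturb the law of $Y$ by $\delta_0-S$ on these frequencies. The distribution function of $S$ has a peak of size $J$, whereas $(\delta_0+S)*(\delta_0-S)$ has bounded total variation. Positivity of the noise allows $J$ of order $\kappa$, and the smoothness constraint allows $J$ of order $\log n$.

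\begin{proof}
By rescaling we may take $w=1$. We use Le Cam's inequality in the following form \cite[Chapter 2]{Tsy}. Suppose that two laws of $Y$ give $X$ densities $f_\pm$ with
\begin{equation}\label{eq:hell}
\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac1{4n}.
\end{equation}
Then, under one of them, the risk of any estimator is at least a quarter of the difference between the two values of $F^Y(1)$.

Fix a continuous probability density $\mu_*$ on $[0,\infty)$ that equals $1/2$ on $[1/2,3/2]$. For $\kappa$ below any given constant, both claims follow from the choice $W=0$. Indeed, let $\eta$ be a fixed smooth function supported in $[3/4,5/4]$, with $\int\eta=0$ and $\int_0^1\eta>0$. For small $\varepsilon_0$, the densities $\mu_*\pm\varepsilon_0n^{-1/2}\eta$ lie in $\cF_M$ and satisfy \eqref{eq:hell}. From now on we assume that $\kappa$ exceeds a large constant.

{\bf Step 1.} We choose the building blocks. Let $\chi\ge0$ be a nonzero, even, smooth function on the circle, supported in $(-\pi/4,\pi/4)$. Let $(p_k)_{k\in\Z}$ be the squares of its Fourier coefficients, normalized to have sum one. This sequence is nonnegative and symmetric, it decreases faster than any power, and $p_0>0$. The function $\sum_kp_ke^{\I kt}$ is a positive multiple of $\chi*\chi$, so it is nonnegative and supported in $(-\pi/2,\pi/2)$. Consequently the sequences $(p_k)$ and $((-1)^kp_k)$ have convolution zero.

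Put $\beta=10e^{4c}/\kappa\le1$. We use parameters $J$ and $\ell>0$, an integer $K\ge1$, and $h=3\ell e^J$. They are fixed in Step 5, subject to
\begin{equation}\label{eq:param}
\frac{8+4c}{p_0}\le J\le\frac{p_0}{2\beta},\qquad \varrho:=\sum_{|k|>K}p_k\le\frac\beta{8n},\qquad (K+2)h\le\frac14 .
\end{equation}
Define
\begin{align*}
G_\pm&=\sum_{|k|\le K}(\pm1)^kp_k\,\delta_{kh},&
S({\rm d}x)&=\frac1x\,{\bf 1}\{\ell\le|x|\le\ell e^J\}\DD x,\\
\Gamma&=G_-*(\delta_0-e^{-ch}\delta_h),&
D&=\Big(\delta_0+\frac{\delta_1+\delta_{-1}}2\Big)*\Big(\delta_0+\frac{|S|}{2J}\Big).
\end{align*}
Comparison with the untruncated sequences gives $\hat G_+\ge-\varrho$ and $\|G_+*G_-\|\le2\varrho$. The measure $\Gamma$ is supported on $h\Z$ and satisfies
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le2,\qquad \|G_+*\Gamma\|\le4\varrho,\qquad \int e^{cx}\Gamma({\rm d}x)=0,\qquad \Gamma(\{0\})=p_0+e^{-ch}p_1\ge p_0 .
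\end{equation}
Since $\|S\|=2J$, we have $\|D\|=4$ and $0\le\hat D\le4$.

For a compactly supported measure $\alpha$, let $\Theta_b\alpha$ be the measure $e^{cx}\alpha({\rm d}x)$ shifted to the right by $b$. Then $\Theta_b\alpha*\Theta_{b'}\alpha'=\Theta_{b+b'}(\alpha*\alpha')$.

{\bf Step 2.} We construct the noise. Put
\[
H=G_+*D+\beta(\delta_0+S).
\]
We have $G_+*D\ge p_0D\ge p_0|S|/(2J)+p_0\delta_{-1}/2$ and $\beta\le p_0/(2J)$. Hence $H\ge p_0\delta_{-1}/2$, and $H$ is a positive measure. Its mass is at most $5$, and it is supported in $[-2,2]$. Therefore $m=\int e^{cx}H({\rm d}x)$ lies between $p_0e^{-c}/2$ and $5e^{2c}$.

Let $W$ have law $\omega=\Theta_2H/m$. Then $0\le W\le4$ and
\begin{equation}\label{eq:atom}
\PP(W=1)\ge p_0e^{-3c}/10 .
\end{equation}
The transform $\hat S$ is purely imaginary, so $\Re\hat H=\hat G_+\hat D+\beta\ge\beta-4\varrho\ge\beta/2$. It follows that
\[
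|\tilde W(c+\I y)|=e^{-2c}|\hat H(y)|/m\ge\beta e^{-4c}/10=1/\kappa ,
\]
that is, $W\in\cW_\kappa$.

{\bf Step 3.} We construct the perturbation. Let $q_\ell(x)=q(x/\ell)/\ell$, where $q$ is a fixed smooth probability density supported in $[-1,1]$. Put
\[
\eta_0=\Gamma*(\delta_0-S)*q_\ell,\qquad \eta=\Theta_1\eta_0 .
\]
By \eqref{eq:param} and \eqref{eq:Gamma}, $\eta$ is a smooth function supported in $[3/4,5/4]$, with integral zero. Moreover,
\begin{equation}\label{eq:etanorm}
\|\eta\|\le CJ,\qquad \sup|\eta|+\sup|\eta'|\le CJ\ell^{-2}.
\end{equation}

We first show that $\eta$ moves the distribution function by an amount of order $J$. The distribution function of $-S$ is
\begin{equation}\label{eq:L}
L(x)=\log^+\frac{\ell e^J}{\max\{|x|,\ell\}} .
\end{equation}
Thus $F_{\eta_0}=F_{\Gamma*q_\ell}+\Gamma*L*q_\ell$, and the first term is bounded by $2$. The function $L*q_\ell$ equals $J$ at the origin and vanishes at all other points of $h\Z$. Its integral is at most $2\ell e^J\le1$. So the second term is at least $p_0J$ at the origin and has $L^1$ norm at most $2$. By \eqref{eq:I} and \eqref{eq:param},
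\begin{equation}\label{eq:sep}
\int_0^1\eta=\cI\eta_0(0)\ge p_0J-4-2c\ge p_0J/2 .
\end{equation}

Next we show that the noise nearly annihilates $\eta$. We have $\eta*\omega=\zeta=\zeta_1+\zeta_2$, where
\[
\zeta_1=\frac\beta m\,\Theta_3\big[\Gamma*(\delta_0-S*S)*q_\ell\big],\qquad
\zeta_2=\frac1m\,\Theta_3\big[G_+*\Gamma*D*(\delta_0-S)*q_\ell\big].
\]
The first bracket is supported in $[-1/4,1/4]$ and the second in $[-2,2]$. Lemma~\ref{lem:hilbert} and \eqref{eq:Gamma} therefore give
\begin{equation}\label{eq:zeta}
\|\zeta_1\|\le C\beta,\qquad \|\zeta_2\|\le C\varrho J\le CJ/n .
\end{equation}
Also $\zeta_1\ne0$, because the first bracket has Fourier transform $\hat\Gamma\,(1+|\hat S|^2)\,\hat q_\ell$.

{\bf Step 4.} We define the two laws of $Y$. Let $\mu_0$ be a probability density on $[0,\infty)$, to be chosen in Step 5. For a small constant $\varepsilon_0\in(0,1)$, put
\[
\mu_\pm(x)=\frac12\,\frac{|\zeta_1(x+1)|}{\|\zeta_1\|}+\frac12\,\mu_0(x)\pm\varepsilon\eta(x),\qquad
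\varepsilon=\varepsilon_0\min\Big\{\frac1J,\ \frac1{\beta\sqrt n}\Big\}.
\]
The first term is continuous and supported in $[7/4,9/4]$. Both $\mu_\pm$ are probability densities provided that
\begin{equation}\label{eq:dom}
\varepsilon|\eta|\le\mu_0/2 .
\end{equation}
The corresponding densities of $X$ have the form $f_\pm=f\pm\varepsilon\zeta$. Here $\varepsilon|\zeta|\le f$, and \eqref{eq:atom} gives $f\ge C^{-1}|\zeta_1|/\|\zeta_1\|$.

Where $|\zeta_1|\ge|\zeta_2|$ we use $\zeta^2\le4\zeta_1^2$. Elsewhere we use $\varepsilon^2\zeta^2/f\le\varepsilon|\zeta|\le2\varepsilon|\zeta_2|$. With \eqref{eq:zeta} and the convention $0/0=0$, this gives
\[
\int(\sqrt{f_+}-\sqrt{f_-})^2\le2\int\frac{\varepsilon^2\zeta^2}f\le8\varepsilon^2\int\frac{\zeta_1^2}f+4\varepsilon\|\zeta_2\|
\le C\Big(\varepsilon^2\beta^2+\frac{\varepsilon J}n\Big)\le\frac{C\varepsilon_0}n .
\]
So \eqref{eq:hell} holds for small $\varepsilon_0$. By \eqref{eq:sep}, under $\mu_+$ or $\mu_-$ every estimator has risk at least
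\begin{equation}\label{eq:risk}
\frac{\varepsilon p_0J}4\ge C^{-1}\min\{1,\ \kappa Jn^{-1/2}\}.
\end{equation}

{\bf Step 5.} We choose the parameters. For \eqref{eq:low1}, take $J=p_0/(2\beta)$, which is a constant multiple of $\kappa$. Then \eqref{eq:param} holds if we choose first $K$ large and then $\ell$ small. Take $\mu_0=|\eta|/\|\eta\|$. By \eqref{eq:etanorm} we have $\varepsilon\|\eta\|\le C\varepsilon_0$, so \eqref{eq:dom} holds for small $\varepsilon_0$. Now \eqref{eq:risk} gives \eqref{eq:low1}.

For \eqref{eq:low2}, take $\mu_0=\mu_*$ and
\[
J=\min\Big\{\frac{p_0}{2\beta},\ \frac\gamma9\log n\Big\},\qquad \ell=n^{-\gamma/3},\qquad K=\lceil n^{\gamma/9}\rceil .
\]
Then $(K+2)h=O(n^{-\gamma/9})$ and $\varrho=O(n^{-2})$, while $\beta\ge n^{-1/2}$. So \eqref{eq:param} holds for large $n$. Also $\varepsilon\le n^{-\gamma}$, and hence $\varepsilon J\ell^{-2}\le n^{-\gamma/3}\log n\to0$. On $[1/2,3/2]$ we have $\mu_\pm=1/4\pm\varepsilon\eta$. By \eqref{eq:etanorm}, for large $n$ condition \eqref{eq:dom} holds and $\mu_\pm\in\cF_M$. All these statements are uniform in $\kappa\le n^{1/2-\gamma}$. Finally $\kappa Jn^{-1/2}\le1$ for large $n$, so \eqref{eq:risk} gives \eqref{eq:low2}.
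\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Deconvolution}

The model of Section~\ref{subsec:lower} satisfies (P) with $V=W$ and a smooth $\psi$ that equals $z_1/z_2$ on the part of the closed unit polydisc where $|z_2|\ge1/\kappa$. So Theorem~\ref{thm:rate} applies. For comparison with Theorem~\ref{thm:lower}, we make the dependence on $\kappa$ explicit. The estimator of \cite{BM} is
\begin{equation}\label{eq:bm}
\frac1n\sum_{i=1}^ne^{c(w-X_i)}u_n(w-X_i),\qquad u_n(t)=\frac1{2\pi}\int_{-\sqrt n}^{\sqrt n}\frac{e^{\I yt}}{s\,\tilde W(s)}\DD y .
\end{equation}

\begin{theorem}\label{thm:deconv}
Let $c,w,M>0$, $\kappa\ge1$ and $W\in\cW_\kappa$.
\begin{itemize}
\item[(i)] There is a function $g:[0,\infty)\to\R$ such that $\E[g(Y+W)]=F^Y(w)$ for every $Y\in\cF$, and $|g|\le Ce^{cw}\kappa^3\log(2\kappa)$ with $C$ universal. Consequently,
\[
R_n(\kappa,\cF)\le Ce^{cw}\kappa^3\log(2\kappa)\,n^{-1/2}.
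\]
\item[(ii)] For $Y\in\cF_M$, the expected absolute error of \eqref{eq:bm} is at most
\[
C\kappa\min\{\kappa^2\log(2\kappa),\ \log(n+1)\}\,n^{-1/2},
\]
where $C$ depends only on $c$, $w$ and $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a smooth function $\chi$ with compact support in $\C\setminus\{0\}$ such that $\sum_{j\ge0}\chi(2^{-j}z)=1$ for $|z|\ge1$. Let $\phi_0$ correspond to $\psi_0(z)=\chi(z)/z$ through \eqref{eq:phi}, with $d=1$. Put $r_j=2^{-j}\kappa$ and $\phi(a)=\sum_{j\ge0}r_j^{-1}\phi_0(a/r_j)$. Then, for $|z|\ge1/\kappa$,
\[
\frac1z=\sum_{j\ge0}r_j\psi_0(r_jz)=\int_\C\phi(a)e^{\I\Re(az)}\DD a .
\]
Let $\omega$ be the law of $W$. We obtain $\int\phi(a)\widehat{\cE_a(\omega)}(y)\DD a=1/\tilde W(s)$. By Lemma~\ref{lem:exp},
\[
U:=\int|\phi(a)|\,\|\cE_a(\omega)\|_*\DD a\le C\sum_{j\ge0}r_j\int|\phi_0(a)|(2+r_j|a|)^2\log(2+r_j|a|)\DD a\le C\kappa^3\log(2\kappa).
\]

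$\rhd$ Part (i). Let $u(t)=\int\phi(a)\,\cI\cE_a(\omega)(t)\DD a$ and $g(x)=e^{c(w-x)}u(w-x)$. Then $|g|\le2e^{cw}U$ on $[0,\infty)$. Since $\tilde X/\tilde W=\tilde Y$, Fubini's theorem and Lemma~\ref{lem:inv}(ii) give
\[
\E[g(X)]=e^{cw}\int\phi(a)\,\cI\big(\nu_X*\cE_a(\omega)\big)(w)\DD a=e^{cw}\,\cI\nu_Y(w)=F^Y(w).
\]
Replace $g$ by its real part. The bound on the risk is attained by $n^{-1}\sum_ig(X_i)$.

$\rhd$ Part (ii). The mean of \eqref{eq:bm} is $F^Y_{\infty,\sqrt n}(w)$, so the bias is at most $Cn^{-1/2}$ by Lemma~\ref{lem:bias}. The standard deviation is at most $e^{cw}n^{-1/2}\sup|u_n|$. Taking absolute values under the integral, as in \cite{BM}, gives $|u_n|\le C\kappa\log(n+1)$. Lemma~\ref{lem:inv}(iii) gives $|u_n|\le2U+\kappa$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:deconv} prove \eqref{eq:summary}. They also show that smoothness can decide whether uniform consistency is possible. For $\kappa=n^{1/4}$, the risk $R_n(\kappa,\cF_M)$ has order $n^{-1/4}\log n$, while $R_n(\kappa,\cF)$ stays bounded away from zero.
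\end{remark}

\begin{remark}
It matters that $\cF_M$, like (A2), places no bound on the density away from $w$. By Plancherel's theorem, $\int|u_n|^2\le\kappa^2/(2c)$. If $Y$ has a density bounded by a fixed constant, then so has $X$, and \eqref{eq:bm} has standard deviation $O(\kappa n^{-1/2})$. In Theorem~\ref{thm:lower} the density of $Y$ has narrow peaks near $2w$, and an atom of the noise carries them to the points where the estimator is most sensitive.
\end{remark}

\begin{remark}
Theorem~\ref{thm:rate} also covers an unknown noise law in $\cW_\kappa$ from which a second sample of size $n$ is available. Take $X=(Y+W,W')$, with $W'$ a copy of $W$, and the same $\psi$. The constant in \eqref{eq:rate1} then depends only on $\kappa$.
\end{remark}

\subsection{Workload estimation and decompounding}

We return to the two examples of \cite[Section 4]{BM}. In the first, jobs of size $B$ arrive at Poisson rate $\lambda$ at a queue with load $\rho=\lambda\E[B]<1$. The variable $X$ is the work that arrives in a time interval of length $\Delta$, and $Y$ is the stationary workload. In the second, $X$ is the sum of a Poisson$(\lambda)$ number of copies of $Y>0$. The estimated transforms are, respectively,
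\[
\tilde Y_n(s)=\frac{s(1-\rho_n)}{s+\Delta^{-1}\Log\tilde X_n(s)}\qquad\text{and}\qquad
\tilde Y_n(s)=1+\frac{\Log\tilde X_n(s)}{\lambda_n}.
\]
Here $\Delta\rho_n$ is the sample mean, $e^{-\lambda_n}$ is the fraction of zeros in the sample, and Log is the continuous logarithm along the line that is real at $s=c$. The estimator is $(2\pi)^{-1}\int_{-\sqrt n}^{\sqrt n}e^{sw}s^{-1}\tilde Y_n(s)\DD y$, projected onto $[0,1]$. It is set to zero when it is undefined, and in the first example also when $\rho_n\ge1$.

\begin{theorem}\label{thm:examples}
Let $c,w>0$, and assume {\rm (A2)} and $\E[X^2]<\infty$. In both examples the expected absolute error is $O(n^{-1/2})$, with a constant that may depend on $c$, $w$ and the model.
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:rate} only to analyze the given estimators, so $\psi$ and $V$ may depend on the unknown model. For small $\epsilon>0$, let $A_n$ be the event that $|\tilde X_n(s)-\tilde X(s)|\le\epsilon$ for all $|y|\le\sqrt n$. Both transforms are Lipschitz in $y$ with constant $1/c$. Chebyshev's inequality at $O(\sqrt n)$ grid points therefore shows that $A_n$ fails with probability $O(n^{-1/2})$. Below, log is the principal branch.

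$\rhd$ Workload. We have $\tilde X=e^{\lambda\Delta(\tilde B-1)}$ and, by the Pollaczek--Khinchine formula, $\tilde Y=(1-\rho)/(1+\lambda(\tilde B-1)/s)$. Take $V=(B,E)$, with $E$ standard exponential, so that $1/s=\tilde E/(1-\tilde E)$. Put
\[
\psi(x,b,z)=(1-\rho)\Big[1+\frac z{1-z}\Big(\lambda(b-1)+\Delta^{-1}\log\big(xe^{-\lambda\Delta(b-1)}\big)\Big)\Big]^{-1}.
\]
On the closure of the curve $(\tilde X,\tilde B,\tilde E)$, the argument of the logarithm is $1$, and $|z|\le1/(1+c)$. There the square bracket has modulus at least $1-\rho$, because $|1-\tilde B(s)|\le|s|\E[B]$. So $\psi$ is smooth near this compact set, and after a cutoff (P) holds.

If $\epsilon$ is small, then on $A_n\cap\{\rho_n<1\}$ the estimator before projection equals
\[
\frac{1-\rho_n}{1-\rho}\,F^Y_{n,\sqrt n}(w).
\]
Both $\E|\rho_n-\rho|$ and $\PP(\rho_n\ge1)$ are $O(n^{-1/2})$. The claim follows from Theorem~\ref{thm:rate}.

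$\rhd$ Decompounding. Take $V=Y$ and $\psi(x,z)=z+\lambda^{-1}\log(xe^{-\lambda(z-1)})$ near the closure of the curve $(\tilde X,\tilde Y)$. The event $\{\lambda/2\le\lambda_n\le2\lambda\}$ fails with probability $O(1/n)$. On its intersection with $A_n$, the estimator before projection equals
\[
\frac\lambda{\lambda_n}F^Y_{n,\sqrt n}(w)+\Big(1-\frac\lambda{\lambda_n}\Big)\frac1{2\pi}\int_{-\sqrt n}^{\sqrt n}\frac{e^{sw}}s\DD y .
\]
The last integral is bounded in $n$, by Lemma~\ref{lem:bias} applied to the unit mass at zero. On the same event $|\lambda_n-\lambda|\le e^{2\lambda}|e^{-\lambda_n}-e^{-\lambda}|$, and the right-hand side has mean $O(n^{-1/2})$. Theorem~\ref{thm:rate} again gives the claim.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

Lemmas~\ref{lem:half} and~\ref{lem:exp} contain the main idea of the upper bounds. Lemmas~\ref{lem:inv} and~\ref{lem:bias} deal with inversion, and Lemma~\ref{lem:hilbert} is used in the lower bound.

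\begin{lemma}\label{lem:half}
Let $Q(\theta)=\sum_{k\in\{-1,0,1\}^m}q_ke^{\I k\cdot\theta}$ for $\theta\in\R^m$. For all $x\in\R^m$ and $t\in\R$,
\[
\Big|\sum_{k:\,k\cdot x\le t}q_k\Big|\le(m+2)\log(m+2)\,\sup_\theta|Q(\theta)| .
\]
\end{lemma}

\begin{proof}
We first replace $x$ by an integer vector of controlled size, as in \cite{MTT}. Consider the following inequalities for $(v,v_0)\in\R^{m+1}$, one for each $k\in\{-1,0,1\}^m$:
\[
k\cdot v-v_0\le-1\quad\text{if }k\cdot x\le t,\qquad\qquad k\cdot v-v_0\ge1\quad\text{if }k\cdot x>t .
\]
A large multiple of $(x,t')$ is a solution when $t'$ is slightly larger than $t$. The system has rank $m+1$, so its solution set has a vertex. By Cramer's rule, the coordinates of the vertex are ratios of determinants of order $m+1$ with entries in $\{-1,0,1\}$. Multiplying by the modulus of the common denominator gives an integer solution whose coordinates have modulus at most $(m+1)!$.

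For this solution, $\tau\mapsto e^{-\I v_0\tau}Q(v\tau)$ is a trigonometric polynomial of degree at most $r=(m+1)^{m+2}$. The sum in the lemma is the sum of its coefficients of negative index, that is,
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-\I v_0\tau}Q(v\tau)\sum_{j=1}^re^{\I j\tau}\DD\tau .
\]
The inner sum has modulus at most $\min\{r,\pi/|\tau|\}$. So the whole expression has modulus at most $(1+\log r)\sup|Q|$. Finally, $1+\log r\le(m+2)\log(m+2)$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $a\in\C^d$ and $A=2+\sum_l|a_l|$. For $N\ge0$ and $z=(z_1,\dots,z_N)$ with $z_j\in[0,\infty)^d$, put
\[
\Pi_z=(\delta_0+\I A^{-2}\sigma_{a,z_1})*\cdots*(\delta_0+\I A^{-2}\sigma_{a,z_N}),\qquad
B_N=(1+A^{-2})^{N/2}(dN+2)\log(dN+2).
\]
Then $\Pi_z$ is supported on at most $3^{dN}$ points, and $\|\Pi_z\|_*\le B_N$. For every law $P$ on $[0,\infty)^d$,
\begin{equation}\label{eq:poisson}
\cE_a(P)=\sum_{N\ge0}e^{-A^2}\frac{A^{2N}}{N!}\int\Pi_z\,P^{\otimes N}({\rm d}z).
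\end{equation}
If $N$ is Poisson distributed with mean $A^2$, then
\begin{equation}\label{eq:moments}
\E[B_N]\le CA^2\log A,\qquad \E[NB_N]\le CA^4\log A,
\end{equation}
where $C$ depends only on $d$. In particular, $\|\cE_a(P)\|_*\le CA^2\log A$.
\end{lemma}

\begin{proof}
For $\theta\in\R^{dN}$, let
\[
Q(\theta)=\prod_{j=1}^N\Big(1+\I A^{-2}\,\Re\sum_{l=1}^da_le^{-cz_{jl}}e^{\I\theta_{jl}}\Big)=\sum_{k\in\{-1,0,1\}^{dN}}q_ke^{\I k\cdot\theta}.
\]
Expanding the convolution gives $\Pi_z=\sum_kq_k\delta_{k\cdot z}$. Each factor of $Q$ has the form $1+\I b$, with $b$ real and $|b|\le1/A$. Hence $|Q|\le(1+A^{-2})^{N/2}$, and Lemma~\ref{lem:half} gives $\|\Pi_z\|_*\le B_N$.

With $\sigma=\int\sigma_{a,z}P({\rm d}z)$, the integral in \eqref{eq:poisson} equals $(\delta_0+\I A^{-2}\sigma)^{*N}$. The series therefore converges in total variation to $e^{-A^2}\exp(A^2\delta_0+\I\sigma)=\exp(\I\sigma)$.

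For Poisson $N$ we have $\E[(1+A^{-2})^N]=e$ and $\E[(dN+2)^j]\le CA^{2j}$ for $j\le6$. Also $\log(dN+2)\le2\log A+(dN+2)/A^2$. Now \eqref{eq:moments} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $\phi$ be integrable on $\C^d$. Let $\alpha_a$, $a\in\C^d$, be finite complex measures that depend continuously on $a$ in total variation and satisfy $|\hat\alpha_a|\le2$. Suppose that $U=\int|\phi(a)|\,\|\alpha_a\|_*\DD a$ is finite, and put
\[
f(y)=\int\phi(a)\hat\alpha_a(y)\DD a,\qquad u(t)=\int\phi(a)\,\cI\alpha_a(t)\DD a .
\]
\begin{itemize}
\item[(i)] We have $|u|\le2U$.
\item[(ii)] If $f=\hat\nu$ for a finite measure $\nu$, then $u(t)=\cI\nu(t)$ for every $t$.
\item[(iii)] If $c>0$, then for all $T>0$ and $t\in\R$,
\[
\Big|\frac1{2\pi}\int_{-T}^Te^{\I yt}\frac{f(y)}{c+\I y}\DD y\Big|\le2U+\frac1{2\pi T}\int_{-T}^T|f(y)|\DD y .
\]
\end{itemize}
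\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:I}.

For (ii), let $G(t)=\int\phi(a)F_{\alpha_a}(t)\DD a$. By dominated convergence, $G$ is bounded and right-continuous, and it tends to $0$ at $-\infty$. For a smooth compactly supported function $\varphi$, Fubini's theorem and Fourier inversion give
\[
-\int\varphi'G=\int\phi(a)\Big(\int\varphi\DD\alpha_a\Big){\rm d}a=\frac1{2\pi}\int\hat\varphi(-y)f(y)\DD y=\int\varphi\DD\nu=-\int\varphi'F_\nu .
\]
So $G-F_\nu$ is constant almost everywhere. It is right-continuous and tends to $0$ at $-\infty$, so it vanishes everywhere. Now apply \eqref{eq:I}.

For (iii), note that $\cI\alpha_a$ is integrable, with Fourier transform $\hat\alpha_a(y)/(c+\I y)$. Hence
\[
\frac1{2\pi}\int_{-T}^T\Big(1-\frac{|y|}T\Big)e^{\I yt}\frac{f(y)}{c+\I y}\DD y
\]
is the convolution of $u$ with the Fej\'er kernel, which is a probability density. Its modulus is therefore at most $2U$. Since $|y|\le|c+\I y|$, deleting the factor $1-|y|/T$ changes the expression by at most $(2\pi T)^{-1}\int_{-T}^T|f|$.
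\end{proof}

The next lemma is essentially \cite[Lemma 3]{BM}. We give a proof because we need its constant to be uniform over $\cF_M$.

\begin{lemma}\label{lem:bias}
Let $c,w>0$ and assume {\rm (A2)}. Then $|F^Y_{\infty,T}(w)-F^Y(w)|\le C/T$ for all $T>0$. For $Y\in\cF_M$, the constant depends only on $c$, $w$ and $M$.
\end{lemma}

\begin{proof}
Put $f(t)=e^{-ct}F^Y(w+t)$ and $v(t)=(f(t)-f(0))/t$. Fubini's theorem gives $F^Y_{\infty,T}(w)=\int f(t)\sin(Tt)/(\pi t)\DD t$. So the difference in the lemma is the improper integral $\pi^{-1}\int v(t)\sin(Tt)\DD t$. The function $v$ vanishes at $\pm\infty$, and integration by parts bounds this integral by the total variation of $v$ divided by $\pi T$.

The total variation of $f$ is at most $2e^{cw}$. This bounds the variation of $v$ on $\{|t|\ge w/2\}$ in terms of $c$ and $w$. For $0<|t|\le w/2$,
\[
|v'(t)|=t^{-2}\Big|\int_0^t(f'(t)-f'(r))\DD r\Big|\le2\sup_{0<|r|\le w/2}\frac{|f'(r)-f'(0)|}{|r|}.
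\]
The supremum is finite under (A2). On $\cF_M$ it is uniformly bounded, because $|(F^Y)''|\le M$ and $(F^Y)'\le1/w+Mw$ on $[w/2,3w/2]$.
\end{proof}

\begin{lemma}\label{lem:hilbert}
For all $\ell,J>0$, the measure $S({\rm d}x)=x^{-1}{\bf 1}\{\ell\le|x|\le\ell e^J\}\DD x$ satisfies $\|S*S\|\le4\pi^2$.
\end{lemma}

\begin{proof}
Let $\Lambda=\{x:\ell\le|x|\le\ell e^J\}$. The identity $\frac1{t(x-t)}=\frac1x\big(\frac1t+\frac1{x-t}\big)$ and symmetry give $(S*S)(x)=2S(x+\Lambda)/x$ for $x\ne0$. Up to endpoints, $x+\Lambda$ is the difference of the two intervals $[x-r,x+r]$ with $r=\ell e^J$ and $r=\ell$. The function $L$ in \eqref{eq:L} is a $1$-Lipschitz function of $\log|x|$, so
\[
|S([x-r,x+r])|=|L(x-r)-L(x+r)|\le\Big|\log\Big|\frac{x+r}{x-r}\Big|\Big| .
\]
For every $r>0$, the right-hand side has integral $\pi^2$ with respect to ${\rm d}x/|x|$ on $\R$. Adding the bounds for the two values of $r$ proves the claim.
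\end{proof}

\section{Discussion, concluding remarks}\label{sec:disc}

In the deconvolution model, the logarithm of \cite{BM} has a concrete meaning. It counts the scales on which a law with bounded second derivative can be perturbed, and a noise in $\cW_\kappa$ can exploit a number of these scales proportional to $\kappa$. This is why the logarithm is absent for fixed $\kappa$ and necessary for $\log n\le\kappa\le n^{1/2-\gamma}$. The noise in Theorem~\ref{thm:lower} depends on $n$ and $\kappa$. By Theorem~\ref{thm:deconv}, no sequence of noises in a fixed class $\cW_\kappa$ can force the logarithm.

We have not determined the exact growth in $\kappa$ of $\sup_n\sqrt n\,R_n(\kappa,\cF)$. It lies between $\kappa^2$ and $\kappa^3\log(2\kappa)$, up to constants. If the bound $A^2\log A$ for $\|\cE_a(P)\|_*$ could be replaced by $A$, the proof of Theorem~\ref{thm:deconv} would match both lower bounds. By \eqref{eq:low1}, no power of $A$ below the first is possible.

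Theorem~\ref{thm:rate} does not cover maps $\Psi$ that are merely Lipschitz in the sense of (A3). We also make no claim that the untruncated estimator \eqref{eq:untrunc} can be computed efficiently. Under (A2) it is not needed, since the one-dimensional integral \eqref{eq:trunc} already attains the root-$n$ rate.

\begin{thebibliography}{99}\small

\bibitem{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. {\it J. R. Stat. Soc. Ser. B} 68 (2006), 333--382.

\bibitem{BM} A.~V. den Boer and M.~Mandjes. Convergence rates of Laplace-transform based estimators. {\it Bernoulli} 23 (2017), 2533--2557. Numbering refers to arXiv:1409.7187.

\bibitem{BP} M.~B{\o}gsted and S.~M. Pitts. Decompounding random sums: a nonparametric approach. {\it Ann. Inst. Statist. Math.} 62 (2010), 855--872.

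\bibitem{BG} B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. {\it Ann. Statist.} 31 (2003), 1054--1074.

\bibitem{Coca} A.~J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. {\it Probab. Theory Related Fields} 170 (2018), 475--523.

\bibitem{DGJ} I.~Dattner, A.~Goldenshluger and A.~Juditsky. On deconvolution of distribution functions. {\it Ann. Statist.} 39 (2011), 2477--2501.

\bibitem{HL} P.~Hall and S.~N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. {\it Ann. Statist.} 36 (2008), 2110--2134.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JK} R.~Jacobovic and B.~Kobzantsev. Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472 (2026).

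\bibitem{Kaiser} H.~Kaiser. Deconvolution of distribution functions without integral transforms. arXiv:2510.25916 (2025).

\bibitem{MTT} S.~Muroga, I.~Toda and S.~Takasu. Theory of majority decision elements. {\it J. Franklin Inst.} 271 (1961), 376--418.

\bibitem{MMB} K.~Mynbaev, C.~Martins-Filho and C.~Brown. Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152 (2026).

\bibitem{Nik} N.~Nikolski. In search of the invisible spectrum. {\it Ann. Inst. Fourier} 49 (1999), 1925--1998.

\bibitem{Pisier} G.~Pisier. A remarkable homogeneous Banach algebra. {\it Israel J. Math.} 34 (1979), 38--44.

\bibitem{Rudin} W.~Rudin. {\it Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{ST} J.~S\"ohl and M.~Trabs. A uniform central limit theorem and efficiency for deconvolution estimators. {\it Electron. J. Stat.} 6 (2012), 2486--2518.

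\bibitem{Tsy} A.~B. Tsybakov. {\it Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. {\it Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WP} N.~Wiener and H.~R. Pitt. On absolutely convergent Fourier--Stieltjes transforms. {\it Duke Math. J.} 4 (1938), 420--436.

\end{thebibliography}

\end{document}
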